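# Can a network epidemic be neither easy nor hard to eliminate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIS epidemic on a bounded degree graph with $n$ nodes, all initially infected, when a controller dynamically allocates a total curing rate $r$. Earlier work exhibits two behaviors of the optimal expected time to extinction: it is of order $n/r$, or it is exponentially large. We ask what can lie in between. Let $r_c$ be the critical budget, at which the optimal time falls below $e^r$, and let $N=n/r_c$.

We show that if $r=\lambda r_c$, with $\lambda$ above a constant that depends only on the degree bound, then the optimal time is at most a constant times $(n/r)N^{O(1/\lambda)}$. We then construct networks of degree at most 15 on which every policy needs expected time $(n/r)N^{\Omega(1/\lambda)}$, simultaneously for all $\lambda$ between 2 and a small multiple of $\sqrt{\ln N/\ln\ln N}$. Thus there is a third, polynomial, regime, which no fixed multiple of the critical budget is guaranteed to avoid. Its worst-case exponent is inversely proportional to the budget, up to constant factors.

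## 1. Introduction.

We consider a controller who fights a contagion process on a network with a limited supply of treatments per unit time, and who may redirect that supply as the epidemic evolves. A first question is whether the supply is adequate at all. We are concerned with a second one: once the supply is adequate, how long does elimination take? The two questions differ because a cured node can be infected again. A controller may be able to win, and yet be forced to cure the same nodes many times.

### 1.1. Preview of the model.

We use the controlled SIS model of Drakopoulos, Ozdaglar, and Tsitsiklis [6, 7]. Infection crosses each edge at unit rate, and the controller divides a total curing rate $r$ among the infected nodes. If all $n$ nodes are initially infected, the expected time to extinction is at least $n/r$. We write $D(r)$ for the ratio of the optimal expected time to this lower bound. It is the average number of recoveries per node under an optimal policy that uses its whole budget.

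Two regimes are known for large graphs of bounded degree, and both are expressed through the CutWidth $W$. If $r\ge 4W$ and $r$ exceeds a suitable multiple of $\ln n$, then $D(r)\le 26$ [6]. If $W$ grows linearly with $n$ and $r$ is a small enough multiple of $W$, then the expected time is exponential in $n$ [7]. The latter paper presents these results as a phase transition between fast and slow extinction.

We ask whether these are the only two phases. Suppose that the budget is a hundred times larger than what is needed to escape the exponential regime. Must $D(r)$ be bounded? If not, how large can it be?

### 1.2. Main contribution.

Define the *critical budget* $r_c$ as the point at which the optimal expected time falls below $e^r$, and let $N=n/r_c$. We show that, in the worst case over graphs with a fixed degree bound $\Delta\ge 15$,
$$D(\lambda r_c)=N^{\Theta(1/\lambda)},$$
for $\lambda$ between a large constant and a small multiple of $\sqrt{\ln N/\ln\ln N}$.

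The upper bound (Theorem 1) holds for every degree bound and every large enough $\lambda$. Thus, a policy that succeeds only after an exponentially long time can be traded for one that succeeds in time $O(N^{1+\epsilon})$, at the price of a factor $O(1/\epsilon)$ in the budget. The lower bound (Theorem 2) shows that this price is of the right order. It is attained by a single network over the whole range of $\lambda$.

### 1.3. Related literature.

The closest works are [6] and [7]. Exponential lower bounds for expanders were obtained earlier by Borgs et al. [5]. Scaman, Kalogeratos, and Vayatis [8] analyze policies that follow a fixed priority order, and Yi et al. [9] give computationally efficient policies. The guarantees in [6, 8, 9] all need a budget of at least the order of the CutWidth.

Our proofs pass through a deterministic problem, the inspection game of Bernshteyn and Lee [2]. They showed that every tree has a subdivision that three searchers can clear. The idea that the infection can be left unattended on a long path appears in their work. Althoetmar, Schade, and Schürenberg [1] showed that with exactly the minimum number of searchers, a shortest strategy can have superpolynomial length. They also use a bundle of long parallel paths as a timer in a hardness reduction, and the ladders in our construction are a similar device.

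Our Lemmas 2 and 3 describe what happens in this game with a large multiple of the minimum number of searchers. We are not aware of an earlier trade-off of this kind, for the game or for the epidemic. We also borrow two tools: the uncrossing argument of Bienstock and Seymour [3], and the bottleneck process of [7].

### 1.4. Outline of the paper.

Section 2 specifies the model, and Section 3 introduces the deterministic problem. Section 4 states the two theorems and derives them from three lemmas, which are proved in Sections 5–7. Section 8 lists some open questions.

## 2. The Model.

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge1$. The set of infected nodes at time $t$ is $I_t$, and $I_0=V$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $v$ recovers at rate $\rho_v(t)$. A *policy* chooses these rates as a function of the past, subject to $\sum_v\rho_v(t)\le r$.

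Let $\tau$ be the first time at which $I_t=\emptyset$, and let $T^*(r)$ be the infimum of $\mathbb E[\tau]$ over all policies. We set $D(r)=rT^*(r)/n$. The function $T^*$ is nonincreasing, and
$$T^*(r)\ge n/r\ \text{ for all } r,\qquad T^*(r)\le 2n/r\ \text{ for } r\ge\Delta n.\tag{1}$$
The first bound holds because $n$ recoveries are needed. For the second, the total infection rate is at most $\Delta n/2$, so $|I_t|$ has drift at most $-r/2$ when the whole budget is used.

**Definition 1.** The *critical budget* is $r_c=\inf\{r>0: T^*(r)\le e^r\}$. We write $N=n/r_c$.

By monotonicity, $T^*(r)\ge e^{r_c}$ for $r<r_c$, and $T^*(r)\le e^r$ for $r>r_c$. If $T^*(r)\le e^r$, then $n\le re^r\le e^{2r}$. Together with (1), this gives
$$\tfrac12\ln n\le r_c\le\Delta n.\tag{2}$$

## 3. Graph theoretic preliminaries.

### 3.1. Notation and Terminology.

As in [7], a *bag* is a set of nodes. For a bag $A$, let $\Gamma(A)$ consist of $A$ and all its neighbors, and let $\partial A=\Gamma(A)\setminus A$ be its *boundary*. We have $\Gamma(A\cup B)=\Gamma(A)\cup\Gamma(B)$ and $\Gamma(A\cap B)\subseteq\Gamma(A)\cap\Gamma(B)$. Hence
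$$|\partial(A\cup B)|+|\partial(A\cap B)|\le|\partial A|+|\partial B|.\tag{3}$$
The subgraph induced by a bag $P$ is denoted by $G[P]$.

### 3.2. Campaigns.

A crusade in [7] is charged for the entire cut of each bag that it visits. The following variant is charged only for the part of the boundary that it defends, and for the nodes that it removes.

**Definition 2.** A *campaign* of *length* $T$ is a sequence of bags $V=A_0,A_1,\dots,A_T=\emptyset$. The step from $A_{t-1}$ to $A_t$ is *round* $t$. The nodes *treated* in that round are those of
$$S_t=\Gamma(A_{t-1})\setminus A_t .$$
The *width* of the campaign is $\max_t|S_t|$.

The least width of a campaign is the inspection number of [2]. We say that the nodes of $A_t\setminus A_{t-1}$ are *added* in round $t$, and those of $A_{t-1}\setminus A_t$ are *removed*. Every removed node is treated. Since $A_t\supseteq\Gamma(A_{t-1})\setminus S_t$, every bag $U$ satisfies
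$$|U\cap A_t|-|U\cap A_{t-1}|\ \ge\ |U\cap\partial A_{t-1}|-|U\cap S_t|.\tag{4}$$

### 3.3. Chains.

**Definition 3.** A *$\kappa$-chain* is a nested sequence $V=Y_0\supseteq\dots\supseteq Y_q=\emptyset$ with $|\partial Y_i|\le\kappa$ for all $i$. Its *pieces* are the bags $P_i=Y_{i-1}\setminus Y_i$.

The next lemma collects some elementary operations. Its proof is in the Appendix.

**Lemma 1.** *Let $(A_0,\dots,A_T)$ be a campaign of width at most $k$.*

*(i) If $s<t$ and $P\subseteq A_s\setminus A_t$, then $G[P]$ has a campaign of width at most $k$ and length $t-s$.*

*(ii) For every positive integer $d$, the graph $G$ has a campaign of width at most $dk$ and length $\lceil T/d\rceil$.*

*Next, let $P_1,\dots,P_q$ be the pieces of a $\kappa$-chain of an arbitrary graph $G$.*

*(iii) If each $G[P_i]$ has a campaign of width at most $k$ and length $T_i$, then $G$ has a campaign of width at most $k+2\kappa$ and length $\sum_iT_i$.*

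*(iv) If each $G[P_i]$ has a $\kappa'$-chain, then $G$ has a $(\kappa'+2\kappa)$-chain whose pieces are the pieces of these chains.*

## 4. The main results and the core of their proofs.

**Theorem 1.** *There is a constant $C$, depending only on $\Delta$, such that for every graph with degrees at most $\Delta$ and every $\lambda\ge C$,*
$$D(\lambda r_c)\le C\left(1+e^{-\lambda/C}N^{C/\lambda}\right).$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every integer $M\ge C$ and every even integer $w\ge\ln M$, there is a connected graph with $n=Mw$ nodes and degrees at most $15$, such that $cw\le r_c\le Cw$ and*
$$D(\lambda r_c)\ge M^{c/\lambda}\qquad\text{whenever}\qquad 2\le\lambda\le c\sqrt{\frac{\ln M}{\ln\ln M}} .$$

In Theorem 2, $N$ is of order $M$, so the two exponents agree up to a constant factor. The range of $\lambda$ cannot be much longer, because the bound in Theorem 1 is constant once $\lambda\ge C\sqrt{\ln N}$.

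**Remark.** Take $w$ of order $(\ln M)^2$. Below $r_c$, the expected time to extinction is then superpolynomial in $n$. For each large fixed $\lambda$, the optimal time with budget $\lambda r_c$ is $n^{1+\Theta(1/\lambda)}$. Since $D(r)\le26$ for $r\ge\max\{4W,16\Delta\log_2n\}$ and large $n$ [6], these graphs must have $W/r_c\to\infty$. Polynomial time is therefore possible with a budget $o(W)$, contrary to a conjecture in the concluding section of [7]. For the graphs of linear CutWidth studied in that paper, $N$ is bounded, and the third regime is not visible.

The proofs rest on two deterministic lemmas and a stochastic one. The first shortens campaigns, and needs no degree bound.

**Lemma 2.** *Let $k$ and $d$ be positive integers. If a graph with $n$ nodes has a campaign of width at most $k$, then it has a campaign of width at most $34dk$ and length at most*
$$1+\frac n{dk}\left(1+2^{2-d}(n/k)^{1/d}\right).\tag{5}$$

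Note that (5) is at most $4n^2$. The second lemma shows that an exponent of order $1/d$ is needed.

**Lemma 3.** *Let $M$ be a large enough integer, and let $d_0=\lfloor\frac1{60}\sqrt{\ln M/\ln\ln M}\rfloor$. There is a connected graph $H$ with $M$ nodes and degrees at most $3$ such that:*

*(i) $H$ has a campaign of width at most $9$;*

*(ii) for $d=1,\dots,d_0$, every campaign on $H$ of width at most $d$ has length at least $M^{1+1/(2048d)}$.*

The third lemma relates campaigns to policies, while keeping track of time.

**Lemma 4.** *There is a constant $C_0\ge1$, depending only on $\Delta$, such that:*

*(i) if $r>r_c$, then $G$ has a campaign of width at most $C_0r$ and length at most $T^*(r)+1$;*

*(ii) if $G$ has a campaign of width at most $k$ and length at most $T$, and $r\ge C_0(k+\ln T)$, then $T^*(r)\le T$.*

**Proof of Theorem 1.** Let $r=\lambda r_c$. By (1), we may assume that $r\le\Delta n$. Lemma 4(i) gives a campaign of width at most $k=\lceil2C_0r_c\rceil$, and (2) implies that $r_c\le k\le5C_0r_c$.

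Let $C_1=210C_0^2$ and suppose that $\lambda\ge C_1$. Apply Lemma 2 with $d=\lfloor\lambda/C_1\rfloor\ge\lambda/(2C_1)$, and let $T$ be the quantity (5). By (2), we have $\ln T\le4\ln n\le8k$. Therefore
$$C_0(34dk+\ln T)\le42C_0dk\le r,$$
and Lemma 4(ii) gives $T^*(r)\le T$. It follows that
$$D(r)\le\frac{rT}n\le\Delta+2C_1\left(1+2^{2-d}N^{1/d}\right),$$
which implies the stated bound. ∎

**Proof of Theorem 2.** Random 3-regular graphs have edge expansion bounded away from zero [4]. Hence there is $\alpha>0$ such that, for every large even $w$, some connected 3-regular graph $X$ on $w$ nodes has the following property: every set of $w/2$ nodes has at least $\alpha w$ boundary nodes.

Let $H$ be the graph in Lemma 3, and let $G$ be the strong product of $H$ and $X$. Its nodes are pairs $(u,x)$, and two distinct pairs are adjacent if they are equal or adjacent in each coordinate. Thus $G$ is connected, has $Mw$ nodes, and has degrees at most 15. We call $\{u\}\times X$ the *fiber* of $u$.

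By Lemmas 2 and 3(i), $H$ has a campaign of width at most 306 and length at most $4M^2\le e^{3w}$. Replacing each node by its fiber gives a campaign on $G$ of width at most $306w$. Lemma 4(ii) then shows that $r_c\le309C_0w$.

Conversely, let $r>r_c$, and let $(A_t)$ be the campaign on $G$ given by Lemma 4(i). Let $B_t$ be the set of nodes of $H$ whose fiber has at least $w/2$ nodes in $A_t$. If $u\in\Gamma(B_{t-1})\setminus B_t$, then $\Gamma(A_{t-1})$ contains at least $(\frac12+\alpha)w$ nodes of the fiber of $u$. At least $\alpha w$ of them are treated in round $t$. Hence $(B_t)$ is a campaign on $H$ of width at most $C_0r/(\alpha w)$ and length at most $T^*(r)+1$. Its width is at least 1, so $r_c\ge\alpha w/C_0$.

Now take $r=\lambda r_c$. The width of $(B_t)$ is at most $d=\lfloor309C_0^2\lambda/\alpha\rfloor$, and $d\le d_0$ if $c$ is small enough. Lemma 3(ii) gives $T^*(r)\ge\frac12M^{1+1/(2048d)}$. Since $\lambda\ge2$ and $M^{1/d_0}\to\infty$, we obtain, for large $M$,
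$$D(r)\ge\frac{\alpha}{C_0}M^{1/(2048d)}\ge M^{1/(4096d)}\ge M^{c/\lambda}.\qquad∎$$

## 5. Proof of Lemma 2.

A narrow campaign may visit bags with a large boundary, but the bag grows quickly while this lasts. The campaign must therefore return frequently to bags with a small boundary. We rearrange those bags into a chain, use the additional width to separate its pieces, and repeat inside each piece.

Fix $k$. For a bag $P$, let $f(P)$ be the least length of a campaign of width at most $k$ on $G[P]$. By Lemma 1(i), it is finite. Call $P$ *small* if $|P|\le k$, and note that $f(P)\ge2$ otherwise. The *cost* of a chain is the sum of $f(P)$ over its pieces that are not small.

**Lemma 5.** *For every bag $P$, the graph $G[P]$ has a $4k$-chain of cost at most $f(P)/2$, in which every piece $P'$ satisfies $f(P')\le1+|P|/(3k)$.*

*Proof.* We work in $G[P]$. Take a campaign $(A_t)$ of width at most $k$ and length $T=f(P)$. Call a time $t$ *calm* if $|\partial A_t|\le4k$, and let $0=t_0<\dots<t_q=T$ be the calm times.

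Summing (4) with $U=P$ gives $\sum_t|\partial A_t|\le kT$, so at most $T/4$ times are not calm. By (4), the bag also grows by more than $3k$ nodes after each time that is not calm. Writing $T_i=t_i-t_{i-1}$, we have
$$\sum_i(T_i-1)\le\frac T4,\qquad T_i-1\le\frac{|P|}{3k}.\tag{6}$$

Let $R_i=A_{t_{i-1}}\setminus A_{t_i}$. Consider all sequences $P=Y_0,Y_1,\dots,Y_q=\emptyset$ that satisfy
$$|\partial Y_i|\le4k\quad\text{and}\quad Y_{i-1}\setminus Y_i\subseteq R_i\qquad\text{for all } i.$$
The calm bags form one such sequence. Following [3], choose one that minimizes $\sum_i|\partial Y_i|$ and, subject to this, $\sum_i|Y_i|$. We claim that it is nested.

Suppose that $Y_i\not\subseteq Y_{i-1}$, so that $1<i<q$. Replacing $Y_i$ by $Y_i\cap Y_{i-1}$ enlarges no difference $Y_{j-1}\setminus Y_j$ and reduces $\sum_j|Y_j|$. By minimality, $|\partial(Y_i\cap Y_{i-1})|>|\partial Y_i|$. Then (3) gives $|\partial(Y_i\cup Y_{i-1})|<|\partial Y_{i-1}|$. Replacing $Y_{i-1}$ by $Y_i\cup Y_{i-1}$ also enlarges no difference, and this contradicts minimality.

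We thus have a $4k$-chain with pieces $P_i\subseteq R_i$. By Lemma 1(i), $f(P_i)\le T_i$. If $P_i$ is not small, then $T_i\ge2$, and so $f(P_i)\le2(T_i-1)$. Both claims now follow from (6). ∎

We iterate Lemma 5 in two ways. First, apply it $d$ times, each time to all pieces that are not small. By Lemma 1(iv),
$$\text{every } G[P] \text{ has an } 8dk\text{-chain of cost at most } 2^{-d}f(P).\tag{7}$$

For the second iteration, assume that $n>k$, since otherwise one round suffices. Let $x=(n/k)^{1/d}$. We claim that, for $j=0,\dots,d$,
$$\text{if } |P|\le kx^j,\text{ then } G[P] \text{ has an } 8(j+d)k\text{-chain of cost at most } 2^{1-d}x|P|/k.\tag{8}$$
For $j=0$, the bag $P$ is small and the chain $(P,\emptyset)$ will do. For $j\ge1$, Lemma 5 gives pieces $P'$ with $f(P')\le2x^j$. If $|P'|\le kx^{j-1}$, we use the induction hypothesis. Otherwise $f(P')\le2x|P'|/k$, and we use (7). In both cases, $G[P']$ has an $8(j-1+d)k$-chain of cost at most $2^{1-d}x|P'|/k$. Lemma 1(iv) completes the induction.

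Taking $j=d$ in (8), we obtain a $16dk$-chain of $G$ with cost at most $2^{1-d}xn/k$. It remains to turn it into a campaign.

Call a piece *large* if it has more than $dk$ nodes. Merge consecutive pieces that are not large into groups, closing a group when it exceeds $dk$ nodes or when a large piece is reached. This only deletes bags from the chain. Every group but the last either has more than $dk$ nodes or is followed by a large piece, so there are at most $1+n/(dk)$ groups. Each has at most $2dk$ nodes, and so has a campaign of length 1 and width at most $2dk$.

A large piece $P$ has $f(P)>d$. By Lemma 1(ii), it has a campaign of width at most $dk$ and length at most $2f(P)/d$. Lemma 1(iii) combines all these campaigns into one of width at most $2dk+32dk$, whose length is at most (5). ∎

## 6. Proof of Lemma 3.

We begin with an informal description. The graph is a hierarchy of many levels. To work at the bottom, a campaign must keep infected and healthy regions apart at every level, and a narrow campaign can guard only a few levels at once. At an unguarded level, the infection runs along $L$ long parallel paths. This buys time, but each round gained takes about $L$ treatments to repay. When $L$ is much larger than the width, the run cannot be paused halfway. The losses at different levels then multiply.

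### 6.1. The construction.

Fix positive integers $d$, $L$, and $b$. Let $h=16d$ and $\ell_j=(4bL)^j$, and assume that
$$b\ge(4L)^h,\qquad L\ge(600d)^2,\qquad L\ge16d\log_2(8\ell_h).\tag{9}$$

A *$j$-ladder* consists of $L$ disjoint paths, called *strands*, with $\ell_j$ nodes each. The first nodes of strands $1,\dots,L$ are joined, in this order, by a path called the *near rail*. The last nodes are joined in the same way by the *far rail*.

Let $H_0$ be a path with $b\ell_1$ nodes, rooted at one end. For $j=1,\dots,h$, the graph $H_j$ consists of $b$ *units*. Unit $i$ contains a node $p_i$, a $j$-ladder, and a copy of $H_{j-1}$ called its *child*. The node $p_i$ is joined to:

- the root of the child of unit $i$;
- the first node of strand 1 of unit $i$;
- the last node of strand $L$ of unit $i-1$, if $i\ge2$.

The root of $H_j$ is $p_1$. Units are connected, all degrees are at most 3, and the root has degree at most 2.

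The *$i$th hub* of $H_j$ consists of $p_i$, the near rail of unit $i$, and the far rail of unit $i-1$ (if $i\ge2$). The hubs are disjoint and connected, and have at most $3bL$ nodes in total.

Let $m_j$ be the number of nodes of $H_j$. Then $m_0=4Lb^2$ and $m_j=b(m_{j-1}+L\ell_j+1)$. By (9),
$$m_0\le\frac{m_j}{b^j}\le m_0+2Lb\sum_{i=1}^h(4L)^i\le2m_0 .$$
Therefore
$$4Lb^{j+2}\le m_j\le8Lb^{j+2}\le\ell_{j+2}.\tag{10}$$

### 6.2. A narrow campaign.

**Lemma 6.** *Each $H_j$ has a campaign of width at most $5$ in which the root belongs to every bag but the last. It consists of $b$ stages, each of which has at most $\ell_{j+1}$ rounds and ends at a bag with at most one boundary node.*

*Proof.* For $H_0$, remove the nodes one at a time, ending with the root, and group the rounds into stages of length $\ell_1$.

For $j\ge1$, let $Y_i$ be the union of the first $i$ units, so that $|\partial Y_i|\le1$. For $i=b,\dots,1$, one stage leads from $Y_i$ to $Y_{i-1}$. Until its last round, the bag consists of $Y_{i-1}$, the node $p_i$, a part of the ladder of unit $i$, and a bag of the child's campaign. We use two operations.

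A *sweep* takes place while the child is at the beginning or end of one of its stages. It starts with the whole ladder in the bag and removes one ladder node per round. The strands are taken in the order $L,\dots,1$, each from its last node to its first. The bag always has at most one boundary node in the child, and at most three elsewhere. Thus at most five nodes are treated per round.

A *run* starts with no ladder node in the bag and performs the next stage of the child's campaign. After $s$ rounds, the bag contains the first $s$ nodes of each strand, except that the last round adds the whole ladder. The child's stage has at most $\ell_j$ rounds, so no far rail node enters the bag before the last round. Also, the child's root is in the bag at the start of each round. Hence the only treated nodes are those treated by the child's campaign.

The stage consists of $b$ repetitions of a sweep followed by a run, then one more sweep, and finally the removal of $p_i$, which treats three nodes. Its length is at most $(b+1)L\ell_j+b\ell_j+1\le\ell_{j+1}$. ∎

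### 6.3. Most levels are often unguarded.

We now fix an arbitrary campaign $(A_t)$ on $H_h$, with width at most $d$ and length $T$. Our goal is to show that
$$T\ge\frac{m_hL^{2d}}{32d^2}.\tag{11}$$

Set $A_t=A_0$ for $t<0$ and $A_t=\emptyset$ for $t>T$. All intervals below are intervals of integers. A set of nodes is *full* at time $t$ if it lies in $A_t$, *clear* if it is disjoint from $A_t$, and *mixed* otherwise. A connected mixed set contains a node of $\partial A_t$. We refer to the copies of $H_j$ created in the construction as *$j$-copies*.

We *select* some copies, from the top down. Each selected copy comes with an interval at whose start it is full and at whose end it is clear. We begin with $H_h$ and $[0,T]$.

Let $\epsilon=1/(8h)$. Suppose that a $j$-copy $K$ has been selected, with $j\ge1$, and write $x(t)=|K\cap A_t|$. Within its interval, let $t_1+1$ be the first time with $x\le\epsilon m_j$, and let $t_0$ be the last earlier time with $x\ge(1-\epsilon)m_j$. We call $[t_0,t_1]$ the *core* of $K$. Since $x$ falls by at most $d$ per round, we have $x(t_1)\le\epsilon m_j+d$ and
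$$\epsilon m_j<x(t)<(1-\epsilon)m_j+d\qquad\text{throughout the core.}\tag{12}$$
In particular, $K$ is mixed throughout its core.

The value of $x$ decreases right after $t_0$ and right after $t_1$. By (4), fewer than $d$ units of $K$ are mixed at each of these two times. Each unit has $m_j/b\ge d$ nodes, so at most $\epsilon b$ units are clear at $t_0$, and at most $\epsilon b+1$ are full at $t_1$. Hence at least
$$b-2\epsilon b-2d\ \ge\ (1-4\epsilon)b$$
units are full at $t_0$ and clear at $t_1$. We select their children, each with the interval $[t_0,t_1]$.

Since $(1-4\epsilon)^h\ge1/2$, the selected $0$-copies contain at least $b^hm_0/2\ge m_h/4$ nodes.

Say that a selected $j$-copy is *flooded* at time $t$ if $t$ is in its core and the copy contains $L$ disjoint connected mixed sets of $\ell_j$ nodes each. Let $F_j$ be the set of times at which some selected $j$-copy is flooded.

**Lemma 7.** *At least $m_h/(16d)$ times belong to all but at most $4d$ of the sets $F_1,\dots,F_h$.*

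*Proof.* We first show that, at each time in its core, a selected $j$-copy is flooded or has a mixed hub.

Suppose that at least $L$ of its units are mixed. In each of them, take an edge with exactly one end in the bag, and extend it to a connected set of $\ell_j$ nodes within the unit. This shows that the copy is flooded.

Suppose instead that fewer than $L$ units are mixed. By (12), at least $\epsilon b-1\ge L$ units are not full, and at least as many are not clear. So some unit is clear and some unit is full. If no hub is mixed, there are then two consecutive hubs, one full and one clear. The $L$ strands joining them are mixed, and the copy is again flooded.

Now let $J$ be the core of a selected $1$-copy. It lies in the cores of all $h$ selected copies, of levels $1,\dots,h$, that contain this copy. A $0$-copy goes from full to clear during $J$, so $d|J|\ge m_0\ge3hbL$. Apply (4) to the union of the hubs of these $h$ copies, and sum over the rounds that follow the times in $J$. This gives
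$$\sum_{t\in J}(\text{number of these hubs that are mixed at time } t)\le d|J|+3hbL\le2d|J|.$$
For at least half of the times in $J$, at most $4d$ of these hubs are mixed. Such times have the property in the lemma.

Finally, the union of all the cores $J$ has at least $m_h/(4d)$ elements, because every node of a selected $0$-copy is treated in a round whose index lies in that union. A minimal subfamily of these intervals with the same union covers each time at most twice. Hence at least a quarter of the times in the union have the required property. ∎

### 6.4. Floods are rare.

**Lemma 8.** *If a $j$-copy $K$ is flooded at time $t$, then at least $L\ell_j/2$ nodes of $K$ are added during rounds $t-2\ell_j+1,\dots,t+2\ell_j$.*

*Proof.* Write $\ell=\ell_j$. Call one of the $L$ mixed sets *neglected* if, for every $s=1,\dots,2\ell$, it receives at most $s/2$ treatments during rounds $t-s+1,\dots,t+s$.

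If a set is not neglected, then for some power of two $y<4\ell$ it receives more than $y/4$ treatments during rounds $t-y+1,\dots,t+y$. These rounds contain at most $2dy$ treatments, so each $y$ accounts for at most $8d$ sets. There are at most $\log_2(8\ell)$ values of $y$. By (9), at least $L/2$ sets are neglected.

Let $Q$ be neglected, and let $a(u)=|Q\cap A_u|$. If $s\le2\ell$ and $Q$ is mixed at times $t,\dots,t+s-1$, then (4) gives $a(t+s)\ge a(t)+s/2$. Thus $Q$ stops being mixed by time $t+2\ell$, and it does so by becoming full.

By the same estimate, $Q$ cannot be mixed at all of the times $t-2\ell,\dots,t-1$. Let $t-s$ be the last of these times at which it is not mixed. If $Q$ were full then, (4) would give
$$a(t)\ge\ell+(s-1)-\lfloor s/2\rfloor\ge\ell,$$
whereas $Q$ is mixed at time $t$. So $Q$ goes from clear to full during the stated rounds, and all its $\ell$ nodes are added. ∎

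A *$j$-block* is an interval of the form $[i\ell_j,(i+1)\ell_j-1]$, with $i$ an integer.

**Lemma 9.** *Let $J$ be an interval that is a union of $j$-blocks, with $|J|\ge m_j$. Then at most a fraction $150d/L$ of its $j$-blocks meet $F_j$.*

*Proof.* Extend $J$ by $2|J|$ on each side, to obtain an interval $J^+$. Consider a selected $j$-copy $K$ whose core meets $J$. Let $z_K$ be the number of treatments that $K$ receives in the rounds indexed by $J^+$.

If the core lies in $J^+$, then $z_K\ge(1-4\epsilon)m_j\ge m_j/2$. Otherwise, $K$ is mixed at the start of $2|J|$ consecutive rounds of $J^+$, and (4) gives $z_K\ge2|J|-m_j\ge m_j$. In both cases, the number of additions to $K$ during $J^+$ is at most $z_K+m_j\le3z_K$. The copies are disjoint, so together they have at most $15d|J|$ additions.

For each $j$-block of $J$ that meets $F_j$, choose one time in the intersection. Lemma 8 assigns to it at least $L\ell_j/2$ of these additions. Each addition is assigned to at most five blocks. Hence the number of such blocks is at most $150d|J|/(L\ell_j)$. ∎

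### 6.5. Completing the proof of Lemma 3.

Every node is treated at least once, so $dT\ge m_h\ge\ell_h$. We can therefore cover $[0,T-1]$, which contains all the cores, by an interval that is a union of $h$-blocks and has between $m_h$ and $2dT$ elements.

Let $\mathcal E$ be a set of $4d$ even levels. Apply Lemma 9 to this interval at the highest level of $\mathcal E$, and keep the blocks that meet the corresponding set $F_j$. Then apply it within each kept block at the next level of $\mathcal E$, and so on. This is legitimate because $\ell_{j'}$ is a multiple of $\ell_j$ and, by (10), is at least $m_j$, whenever $j'\ge j+2$. We obtain
$$\Big|\bigcap_{j\in\mathcal E}F_j\Big|\le2dT\,(150d/L)^{4d}.$$
There are $8d$ even levels. So each time counted in Lemma 7 lies in one of at most $2^{8d}$ such intersections. Using (9),
$$\frac{m_h}{16d}\le2dT\,(600d/L)^{4d}\le2dT\,L^{-2d},$$
which is (11).

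It remains to choose the parameters. Let $M$ be large and let $1\le d\le d_0$, so that $h^2\le\ln M/(12\ln\ln M)$. Set $L=\lfloor M^{1/(4h^2)}\rfloor$, and let $b$ be the largest integer with $8Lb^{h+2}\le M/(2d_0)$. We have
$$8L(4L)^{h(h+2)}\le(4L)^{2h^2}\le16^{h^2}\sqrt M\le M/(2d_0),$$
so $b\ge(4L)^h$. Also, $L\ge\lfloor(\ln M)^3\rfloor$ and $\ell_h\le b^{h+1}\le M$, so all of (9) holds.

Call the resulting graph $H^{(d)}$. By (10), the maximality of $b$, and the bound $(1+1/b)^{h+2}\le3$, it has between $M/(12d_0)$ and $M/(2d_0)$ nodes. By (11), every campaign on $H^{(d)}$ of width at most $d$ has length at least
$$\frac{ML^{2d}}{384d_0^3}\ge ML^d\ge M^{1+d/(8h^2)}=M^{1+1/(2048d)}.$$

To form $H$, take $H^{(1)},\dots,H^{(d_0)}$ and a path $v_1,v_2,\dots$ that brings the number of nodes to exactly $M$. Join $v_d$ to the root of $H^{(d)}$, for each $d\le d_0$. Part (ii) of Lemma 3 follows by restricting a campaign on $H$ to $H^{(d)}$, using Lemma 1(i).

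For part (i), the sets $H^{(1)},\{v_1\},H^{(2)},\{v_2\},\dots$, followed by the remaining path nodes one at a time, are the pieces of a $2$-chain. Lemmas 6 and 1(iii) give a campaign of width at most 9. ∎

## 7. Proof of Lemma 4.

In a campaign the infection moves at unit speed, whereas in the epidemic its speed is random. For part (i), we match each round with a long period of time, so that the epidemic is seldom behind. For part (ii), we use a short period, so that it is seldom ahead. In both parts, the exceptions are counted with weights that decay geometrically with distance. Let $\eta=1/(3\Delta)$, so that for every node $v$,
$$\sum_{u\ne v}\eta^{\operatorname{dist}(u,v)}\le\tfrac12.\tag{13}$$
We use the convention $\eta^\infty=0$.

### 7.1. From a policy to a campaign.

Let $r>r_c$, and take a policy with $\mathbb E[\tau]\le2T^*(r)$. Let $T=\lceil T^*(r)\rceil$, $\beta=4\ln(6\Delta)$, and $s_i=i\beta$. Since $\beta>4$, we have $\mathbb P(\tau\le s_T)\ge1/2$. With probability 1, no transition occurs at any of the times $s_i$.

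We define random bags, starting with $A_0=V$. For $s\in[s_{i-1},s_i)$, let $\Theta_s$ be the set of nodes of $A_{i-1}$ that remain infected throughout $[s_{i-1},s]$. This is the bottleneck process of [7], restarted in each period. Let
$$A_i=\Gamma(\Theta_{s_i-})\cap I_{s_i}.$$
If $\tau\le s_T$, then $(A_0,\dots,A_T)$ is a campaign. We need to bound its width.

For a node $v$ that is healthy at time $s$, let $\delta_s(v)$ be the length of a shortest path from $\Theta_s$ to $v$ on which all other nodes are infected. Give $v$ the weight $\phi_s(v)=\eta^{\delta_s(v)}$, and let $\Phi_s$ be the total weight of the healthy nodes.

Let $R_i$ be the number of recoveries during $[s_{i-1},s_i)$. A node of $S_i$ is either within distance 1 of a node that recovered in this period, or is a healthy neighbor of $\Theta_{s_i-}$. Therefore
$$|S_i|\le(\Delta+1)R_i+3\Delta\,\Phi_{s_i-}.\tag{14}$$

The process $\Phi$ starts at zero and changes in three ways.

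a) A recovery increases it by at most 1, since no previously healthy node gains weight.

b) The infection of $v$ decreases it by at least $\phi(v)/2$. Indeed, any new path to a healthy node $u$ passes through $v$, and has length at least $\delta(v)+\operatorname{dist}(v,u)$. By (13), the other nodes gain at most $\phi(v)/2$ in total. If $\phi(v)>0$, this transition has rate at least 1.

c) At time $s_i$, each $\delta(v)$ falls by at most 1, so $\Phi_{s_i}\le3\Delta\,\Phi_{s_i-}$.

On $[s_{i-1},s_i)$, let $\theta(s)=e^{(s-s_i)/4}$, which rises from $1/(6\Delta)$ to 1. The drift of $\exp(\theta(s)\Phi_s)$, divided by its current value, is at most
$$\frac{\theta\Phi}4+(e-1)r-\sum_{v\text{ healthy}}\big(1-e^{-\theta\phi(v)/2}\big)\le2r,$$
because $1-e^{-y}\ge y/2$ on $[0,1]$.

Write $u_i=\mathbb E[\exp(\Phi_{s_i-})]$, with $u_0=1$. The drift bound, property c), and Jensen's inequality give $u_i\le e^{2r\beta}\sqrt{u_{i-1}}$. Hence $u_i\le e^{4r\beta}$ for all $i$. Recoveries occur at rate at most $r$, so we also have $\mathbb E[e^{R_i}]\le e^{2r\beta}$.

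Let $y=4r\beta+\ln(8T)$. By Markov's inequality and the union bound, with probability at least $3/4$ we have $R_i\le y$ and $\Phi_{s_i-}\le y$ for all $i\le T$. Some sample path has these properties and also satisfies $\tau\le s_T$. By (14), it yields a campaign of width at most $(4\Delta+1)y$. Finally, $T\le2e^r$, and $r>1/3$ by (2). So this width is at most $C_0r$, for a suitable $C_0$.

### 7.2. From a campaign to a policy.

Let $(A_0,\dots,A_T)$ be a campaign of width at most $k$; it suffices to treat the case where the length is exactly $T$. Let $\sigma=1/(200\Delta^2)$ and $a=\sigma r/4$. If $C_0$ is large enough, the assumption on $r$ implies that
$$a\ge8k,\qquad 2(T+1)e^{-a/16}\le\tfrac12.\tag{15}$$

An *attempt* consists of periods $i=0,\dots,T$, each of duration $\sigma$. In period $i$, the whole budget goes to an infected node outside $A_i$ if there is one, and to any infected node otherwise. We may think of recoveries as occurring at the rings of a Poisson clock of rate $r$. In period $i$, give each node the weight
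$$\psi_i(v)=\eta^{\operatorname{dist}(v,\,V\setminus A_i)},$$
and let $\Psi$ be the total weight of the infected nodes. Note that $\Psi=0$ in period 0, whatever the initial state.

Suppose that $\Psi\le a$ at the start of period $i$. Let $Z$ be the total weight of the infections that have occurred so far in this period. As long as $Z\le a/8$, we have $\Psi\le2a$. The weights of adjacent nodes differ by a factor of at most $3\Delta$, so $Z$ then has drift at most $6\Delta^2a$. Its jumps are at most 1.

Stop $Z$ when it exceeds $a/8$ or the period ends. Since $e^y-1\le2y$ on $[0,1]$, the stopped value satisfies
$$\mathbb E[e^Z]\le e^{12\Delta^2a\sigma}\le e^{a/16}.$$
Thus $Z$ exceeds $a/8$ with probability at most $e^{-a/16}$. The number of rings in the period is Poisson with mean $4a$, and is at most $2a$ with probability at most $e^{-a/2}$.

Suppose that neither of these events occurs. Nodes outside $A_i$ have weight 1, so at most $a$ of them are infected at the start of the period, and they suffer at most $a/8$ infections during it. There are more than $2a$ rings, so at some moment none of them is infected. If $i=T$, this is extinction.

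If $i<T$, at most $a/8$ nodes outside $A_i$ are infected at the end of the period. Every node outside $A_{i+1}$ lies in $S_{i+1}$ or outside $\Gamma(A_i)$. Hence, for $v\in A_i$,
$$\psi_{i+1}(v)\le\eta\,\psi_i(v)+\sum_{u\in S_{i+1}}\eta^{\operatorname{dist}(u,v)}.$$
By (13) and (15), the next period starts with
$$\Psi\le\frac a8+\frac{2a}3+\frac{3k}2\le a.$$

By induction and (15), an attempt ends in extinction with probability at least $1/2$, from any initial state. Repeating attempts gives $\mathbb E[\tau]\le2\sigma(T+1)\le T$. ∎

## 8. Conclusions.

On bounded degree graphs with all nodes initially infected, a budget that escapes the exponential regime need not bring the extinction time close to $n/r$. A large constant multiple of the critical budget always gives a time polynomial in $N$. The worst-case excess exponent then decays in inverse proportion to the multiple, over the range covered by Theorem 2.

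Several questions remain open. Our upper bound says nothing about budgets between $r_c$ and $Cr_c$, where the superpolynomial examples of [1] may have stochastic counterparts. We have not determined the worst-case behavior for $\lambda$ between the orders $\sqrt{\ln N/\ln\ln N}$ and $\sqrt{\ln N}$, nor the best constants in the exponents. Finally, it would be interesting to find a combinatorial quantity, in the spirit of the resistance of [7], that estimates $D(r)$ on a given graph.

## Appendix. Proof of Lemma 1.

Write $\Gamma_P$ for the operator $\Gamma$ of the graph $G[P]$.

(i) Use the bags $A_s\cap P,\dots,A_t\cap P$. Since $\Gamma_P(A\cap P)\subseteq\Gamma(A)\cap P$, each treated set lies in the corresponding original one.

(ii) Let $s<t$ and $v\in\Gamma(A_s)\setminus A_t$. If $u$ is the first time after $s$ with $v\notin A_u$, then $v\in S_u$. Thus $\Gamma(A_s)\setminus A_t\subseteq S_{s+1}\cup\dots\cup S_t$. It suffices to keep the bags $A_0,A_d,A_{2d},\dots$ and the last one.

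(iii) and (iv). Let $(Y_i)$ be the chain. For $B\subseteq P_i$, a neighbor of $B$ outside $P_i$ lies in $Y_i$ or in $\partial Y_{i-1}$. Therefore
$$\Gamma(Y_i\cup B)\subseteq Y_i\cup\Gamma_{P_i}(B)\cup\partial Y_i\cup\partial Y_{i-1}.$$
For $i=1,\dots,q$ in turn, list the bags $Y_i\cup B$ as $B$ runs through the campaign, or the chain, of $G[P_i]$. This leads from $Y_{i-1}$ to $Y_i$. By the displayed inclusion, each treated set, or each boundary, gains at most $2\kappa$ nodes. ∎
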